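# On The Optimal Linear Transforms For Detection With Partial Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit binary detection with partial information. One of two independent, identically distributed Gaussian codewords is selected with equal probability and sent through independent additive Gaussian noise. Signal and noise have zero mean and positive definite covariances, and the receiver stores only a rank-$m$ linear image of each codeword. Özyeşil, Mıhçak and Altuğ constructed a class of linear transforms minimizing the expected Chernoff bound on the error of the MAP detector. We give a short, self-contained proof of their theorem. Once the channel output is whitened, the performance depends only on the eigenvalues of one matrix, the covariance of the receiver's estimate of a codeword. The theorem follows because this matrix cannot exceed the covariance of the codeword. The same argument shows that their transforms minimize the exact expected probability of error among all rank-$m$ linear transforms.

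## I. Introduction

In this paper, we simplify the proof of the main result on "detection with partial information" of Özyeşil, Mıhçak and Altuğ [1]; the problem is also treated in the thesis [2]. In their model, the receiver must identify the transmitted codeword while holding only a compressed copy of the codebook. The model is motivated by robust signal hashing and by receivers with little memory. The design question is which linear compression to use, and [1, Theorem 4.1] answers it when the cost is the expected Chernoff bound.

The proof in [1], which is the only one we know, has three stages after the derivation of the detector:

- The cost is turned into a determinant by a multivariate Gaussian integral.
- The maximization of this determinant is transferred to an auxiliary problem over matrices with orthonormal columns. This takes one lemma in each direction and the matrix inversion lemma.
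- The auxiliary problem is solved by quoting the Poincaré separation theorem.

Our contributions are the following:

- We prove the theorem with no multivariate integral, auxiliary problem or matrix inversion lemma, and without quoting an eigenvalue inequality. We whiten the *channel output*, whereas [1] whitens the codewords. If $R$ denotes the covariance of the estimated codeword, the difference of the two estimates then has covariance $2R$, and the effective noise has covariance $I-R$. One orthonormal basis diagonalizes both, for every transform. What remains is a dimension count, which we give in full.
- We obtain a stronger conclusion from the same steps. The transforms of [1] minimize the expectation of every bounded non-increasing function of the Mahalanobis distance between the hypotheses. This includes the exact expected probability of error, whose minimization was set aside as intractable in [1, Remark 4.1].

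Sec. II fixes the model, and Sec. III recalls the MAP detector. Sec. IV proves the theorem from propositions whose short proofs are in the appendices. Sec. V gives an example, and Sec. VI concludes. No result of [1] is used in the proofs.

## II. Notation and Problem Statement

### A. Notation

All vectors and matrices are real. The $n\times n$ identity matrix is $I_n$. For symmetric matrices, $A\preceq B$ means that $v^TAv\le v^TBv$ for all $v$, and $A\succ0$ means that $A$ is positive definite. We write $\mathcal N(\mu,\Sigma)$ for the Gaussian law with mean $\mu$ and covariance $\Sigma$. The variables $g_1,g_2,\dots$ are independent with law $\mathcal N(0,1)$, and $\mathrm Q(t)=\Pr(g_1>t)$.

### B. Problem Statement

Fix integers $1\le m<n$ and $n\times n$ matrices $\Sigma_x,\Sigma_e\succ0$. The codewords $x_0,x_1\sim\mathcal N(0,\Sigma_x)$, the noise $e\sim\mathcal N(0,\Sigma_e)$ and a uniform bit $i$ are mutually independent. A deterministic transform is chosen from

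$$\mathcal S_T=\{T\in\mathbb R^{m\times n}:\operatorname{rank}T=m\}.$$

The receiver knows $T$, $\Sigma_x$ and $\Sigma_e$, and must decide $i$ from

$$y=x_i+e,\qquad z_0=Tx_0,\qquad z_1=Tx_1 .$$

We seek the transforms for which the maximum a posteriori (MAP) detector performs best on average over the codewords.

*Remark 2.1:* The tools we apply are classical. The coordinates of Sec. IV are, up to scaling, Hotelling's canonical coordinates [3] for the channel input and output. They are familiar in reduced-rank estimation [4], [5]. The idea that principal components optimize all eigenvalues of a covariance matrix at once, and hence a whole family of costs, appears in Okamoto and Kanazawa [6]. The inequality in Proposition 4.2 is a case of Weyl's monotonicity principle. We prove it by the usual Courant–Fischer dimension count [7, Ch. 4], which also underlies the Poincaré theorem. Our part is the observation that this count, applied to the covariance of the estimate, settles the detection problem directly.

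## III. MAP Detection Given The Partial Information

The receiver's estimate of $x_i$ and the covariance of that estimate are

$$\mu_i=\Sigma_xT^T(T\Sigma_xT^T)^{-1}z_i,\qquad R=\Sigma_xT^T(T\Sigma_xT^T)^{-1}T\Sigma_x. \tag{3.1}$$

The next statement collects standard facts on Gaussian conditioning. Its error formula is that of [1, Theorem 3.1].

**Proposition 3.1.** *For every $T\in\mathcal S_T$, the matrix $R$ has rank $m$, and*

$$0\preceq R\preceq\Sigma_x. \tag{3.2}$$

*Given $z_0$, $z_1$ and $i$, the output $y$ has law $\mathcal N(\mu_i,\Sigma_{y|z})$, where $\Sigma_{y|z}=\Sigma_x+\Sigma_e-R\succ0$. Given $z_0$ and $z_1$, the MAP detector errs with probability $\mathrm Q(d/2)$, where $d\ge0$ is the Mahalanobis distance*

$$d^2=(\mu_0-\mu_1)^T\,\Sigma_{y|z}^{-1}\,(\mu_0-\mu_1). \tag{3.3}$$

*Proof:* This is shown in Appendix I. ∎

## IV. Optimal Linear Transforms For The Expected Costs

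The expected probability of error and the expected Chernoff bound on it are

$$P_e(T)=\mathrm E\big[\mathrm Q(d/2)\big],\qquad C(T)=\mathrm E\big[\tfrac12\exp(-d^2/8)\big].$$

In [1, Definition 4.1], the minimization of $C$ is phrased as the maximization of

$$J(T)=\det\big(I_m+\tfrac12W\big),\qquad W=T\Sigma_x\Sigma_{y|z}^{-1}\Sigma_xT^T(T\Sigma_xT^T)^{-1}.$$

We cover both formulations. First we recall the class of transforms in question, with the conventions of [1, Propositions 4.2 and 4.3].

**Definition 4.1.** Take any spectral decompositions

$$\Sigma_x=F\Lambda^2F^T,\qquad \Lambda^{-1}F^T(\Sigma_x+\Sigma_e)F\Lambda^{-1}=U_p\Lambda_pU_p^T,$$

with $F,U_p$ orthogonal and $\Lambda,\Lambda_p$ positive diagonal. Take any permutation matrix $\Pi$ that sorts the diagonal of $I_n-\Lambda_p^{-1}$ into non-decreasing order, that is,

$$K:=\Pi\Lambda_p^{-1}\Pi^T=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad \rho_1\ge\dots\ge\rho_n .$$

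The class $\mathcal T$ consists of the matrices in $\mathcal S_T$ of the form

$$T=EDM^TU_p^T\Lambda^{-1}F^T,\qquad M=\Pi^T\begin{bmatrix}\Gamma\\0\end{bmatrix},$$

where $E,\Gamma\in\mathbb R^{m\times m}$ are orthogonal and $D\in\mathbb R^{m\times m}$ is diagonal.

This class has a plain meaning once the output is whitened. Let $S=K^{1/2}\Pi U_p^T\Lambda^{-1}F^T$. Definition 4.1 gives

$$S\Sigma_xS^T=K,\qquad S(\Sigma_x+\Sigma_e)S^T=I_n,$$

and $TS^{-1}=ED\,[\Gamma^T\ \ 0]\,K^{-1/2}$ for $T\in\mathcal T$.

Replace $x_0,x_1,e,T$ by $Sx_0,Sx_1,Se,TS^{-1}$. This maps $\mathcal S_T$ onto itself and preserves $z_0,z_1$. It turns $\mu_i$ into $S\mu_i$ and $\Sigma_{y|z}$ into $S\Sigma_{y|z}S^T$, so it also preserves $d$ and $W$. We may therefore assume that

$$\Sigma_x+\Sigma_e=I_n,\qquad \Sigma_x=\operatorname{diag}(\rho_1,\dots,\rho_n). \tag{4.1}$$

Here $0<\rho_j<1$, since both covariances are positive definite. In these coordinates, each member of $\mathcal T$ has the form $[A\ \ 0]$ with $A$ invertible. In other words, *it retains exactly the first $m$ coordinates of the codeword*.

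Working under (4.1), let $r_1\ge\dots\ge r_m>0$ be the non-zero eigenvalues of $R$, and let $u_1,\dots,u_m$ be corresponding orthonormal eigenvectors.

**Proposition 4.1.** *Under (4.1), for every $T\in\mathcal S_T$, the variable $d^2$ has the same law as*

$$\sum_{j=1}^m\frac{2r_j}{1-r_j}\,g_j^2 . \tag{4.2}$$

*Moreover,*

$$J(T)=\prod_{j=1}^m\Big(1+\frac{r_j}{2(1-r_j)}\Big),\qquad C(T)=\tfrac12J(T)^{-1/2}. \tag{4.3}$$

*Proof:* This is shown in Appendix II. ∎

**Proposition 4.2.** *Under (4.1), every $T\in\mathcal S_T$ satisfies $r_j\le\rho_j$ for $j=1,\dots,m$. If $T\in\mathcal T$, then equality holds for all these $j$.*

*Proof:* This is shown in Appendix III. ∎

**Theorem 4.1.** *In the model of Sec. II-B, let $f:[0,\infty)\to\mathbb R$ be bounded and non-increasing. Every $T\in\mathcal T$ minimizes $\mathrm E[f(d)]$ over $\mathcal S_T$. In particular, it minimizes both the expected Chernoff bound $C$ and the expected probability of error $P_e$. It also maximizes $J$, and*

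$$\max_{T\in\mathcal S_T}J(T)=2^{-m}\prod_{j=1}^m\Big(1+\frac1{1-\rho_j}\Big). \tag{4.4}$$

*Proof:* Assume (4.1). The function $r\mapsto r/(1-r)$ increases on $(0,1)$. By Proposition 4.2, for every $T\in\mathcal S_T$ and all values of $g_1,\dots,g_m$,

$$\sum_{j=1}^m\frac{2r_j}{1-r_j}\,g_j^2\ \le\ \sum_{j=1}^m\frac{2\rho_j}{1-\rho_j}\,g_j^2,$$

with equality if $T\in\mathcal T$. Apply the non-increasing function $f(\sqrt{\,\cdot\,})$ and take expectations. By (4.2), this bounds $\mathrm E[f(d)]$ from below by a number that does not depend on $T$, and every $T\in\mathcal T$ attains the bound.

The costs $C$ and $P_e$ correspond to $f(t)=\frac12\exp(-t^2/8)$ and $f(t)=\mathrm Q(t/2)$. By (4.3), a minimizer of $C$ maximizes $J$, and setting $r_j=\rho_j$ there gives (4.4). ∎

*Remark 4.1:* The assertions on $C$ and $J$ are Theorem 4.1 of [1], under the same hypotheses. The numbers $1-\rho_1,\dots,1-\rho_m$ are the $m$ smallest eigenvalues of $I_n-\Lambda_p^{-1}$, so (4.4) also recovers the optimal value in [1, Proposition 4.3]. Repeated eigenvalues need no separate treatment. Formula (4.3) serves only to express the result in the determinant form of [1]; optimality for $C$ and $P_e$ does not depend on it.

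## V. A Numerical Example

Let $n=2$, $m=1$, $\Sigma_x=\operatorname{diag}(6/7,\,2/5)$ and $\Sigma_e=I_2-\Sigma_x$. For $T=[t_1\ \ t_2]$, taking the trace of $R$ in (3.1) gives

$$r_1=\frac{\rho_1^2t_1^2+\rho_2^2t_2^2}{\rho_1t_1^2+\rho_2t_2^2},$$

a weighted average of $\rho_1=6/7$ and $\rho_2=2/5$. Put $a=\sqrt{r_1/(2-2r_1)}$. By Proposition 4.1 and the rotational symmetry of $(g_1,g_2)$,

$$C=\frac1{2\sqrt{1+a^2}},\qquad P_e=\Pr\big(g_2>a|g_1|\big)=\frac1\pi\arctan\frac1a .$$

| $T$ | $r_1$ | $C$ | $P_e$ |
|---|---|---|---|
| $[1\ \ 0]\in\mathcal T$ | $6/7$ | $1/4$ | $1/6$ |
| $[7\ \ 5\sqrt3]$ | $2/3$ | $\sqrt2/4$ | $1/4$ |
| $[0\ \ 1]$ | $2/5$ | $\sqrt3/4$ | $1/3$ |

The bound overestimates the error in every row, yet both costs select the same transform.

## VI. Conclusions

In the binary Gaussian model, the optimality of the transforms of [1] rests on the inequality $R\preceq\Sigma_x$. After the output is whitened, this inequality caps each of the $m$ eigenvalues that determine the law of the distance between the hypotheses. Retaining the $m$ coordinates of largest signal variance reaches all the caps at once. Hence the transforms designed in [1] for the Chernoff bound are also optimal, among rank-$m$ linear transforms, for the exact expected probability of error.

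## Appendix I: Proof of Proposition 3.1

Since $T\Sigma_xT^T\succ0$ and $T\Sigma_x$ has rank $m$, (3.1) shows that $R$ is positive semidefinite of rank $m$. Fix $i\in\{0,1\}$. We have

$$\mathrm E\big[(x_i-\mu_i)z_i^T\big]=\Sigma_xT^T-\Sigma_xT^T=0 .$$

By joint Gaussianity, the residual $x_i-\mu_i$ is therefore independent of $(z_0,z_1,e)$, and in particular of $\mu_i$. Its covariance is thus $\Sigma_x-R$, which proves (3.2). Writing $y=\mu_i+(x_i-\mu_i)+e$ gives the conditional law of $y$, with covariance $(\Sigma_x-R)+\Sigma_e\succ0$.

After multiplying $y$ by $\Sigma_{y|z}^{-1/2}$, the receiver faces two equiprobable points at distance $d$ in standard Gaussian noise. The MAP rule picks the point nearer to the observation. It errs when the noise component toward the other point exceeds $d/2$, which has probability $\mathrm Q(d/2)$. If $d=0$, the error probability is $1/2=\mathrm Q(0)$. ∎

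## Appendix II: Proof of Proposition 4.1

Under (4.1), we have $\Sigma_{y|z}=I_n-R\succ0$. Hence $r_j<1$ and $\Sigma_{y|z}^{-1}u_j=u_j/(1-r_j)$. The estimates $\mu_0,\mu_1$ are independent, so $\mu_0-\mu_1\sim\mathcal N(0,2R)$. This is the law of $\sum_{j=1}^m\sqrt{2r_j}\,g_ju_j$, and substituting that vector in (3.3) gives (4.2).

For (4.3), the identity $\det(I_m+XY)=\det(I_n+YX)$ with $X=T\Sigma_x$ gives

$$J(T)=\det\big(I_n+\tfrac12(I_n-R)^{-1}R\big),$$

which is the stated product. Finally, $\mathrm E[\exp(-tg_j^2)]=(1+2t)^{-1/2}$ for $t\ge0$. Using this with $t=r_j/(4-4r_j)$ for each independent term of (4.2) gives $C(T)=\frac12J(T)^{-1/2}$. ∎

## Appendix III: Proof of Proposition 4.2

Fix $j\le m$. The span of $u_1,\dots,u_j$ has dimension $j$, so it contains a unit vector $v$ whose first $j-1$ coordinates vanish. By (3.2) and (4.1),

$$r_j\le v^TRv\le v^T\Sigma_xv=\sum_{k\ge j}\rho_kv_k^2\le\rho_j .$$

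If $T\in\mathcal T$, then $T=[A\ \ 0]$ with $A$ invertible. The factor $A$ cancels in (3.1), leaving $R=\operatorname{diag}(\rho_1,\dots,\rho_m,0,\dots,0)$. ∎
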